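\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled]{algorithm2e}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\Pad}{Pad}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ra}{\Rightarrow}

\begin{document}
\title{Round Lower Bounds for Lattice-Linear Predicate Detection and Stable Matching with Choice Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lattice-Linear Predicate (LLP) algorithm, like its special case deferred acceptance, advances all forbidden processes in parallel and then repeats. We ask whether more processors can reduce the number of rounds when the rule for advancing is given as an oracle. We consider {\em conservative} rules, in which one additional event forces at most one more. We construct such rules on which the LLP algorithm ends in $L$ rounds, while no randomized algorithm with polynomially many queries succeeds in $L-1$ rounds. Here $L$ can be as large as $\Omega(\sqrt{n/\log n})$ for $n$ processes and $\Omega((N/\log N)^{2/5})$ for $N$ events.

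The second bound holds for finding a stable matching of $N$ students who list at most two schools each, when the schools have substitutable and quota-filling choice functions given as oracles. In this model, finding a matching that is stable after deleting $\varepsilon N$ students takes $\Theta(1/\varepsilon)$ rounds, for all small $\varepsilon$ down to the order of $(\log N/N)^{2/5}$. Adding known precedence constraints to a conservative rule, or dropping the quota-filling condition, raises the bound for the exact problem to $\Omega(N/\log N)$, which is tight up to the logarithm. Finally, for explicit preference lists, we show that deciding the existence of a stable, superstable or strongly stable matching under precedence constraints is CC-complete.
\end{abstract}

\maketitle

\section{Introduction}
The Lattice-Linear Predicate (LLP) algorithm \cite{Garg20} finds the least vector $G$ that satisfies a system of monotone inequalities $G[j]\ge f(G)[j]$. In each round it raises every component whose inequality fails. Shortest paths, market clearing prices and several other problems have been solved in this manner \cite{Garg20,AG26}. Garg \cite{Garg22} applies the method to stable marriage with external constraints and with ties. Each round of these algorithms is parallel, but there may be many rounds. A machine with many processors could also evaluate $f$ on states that the algorithm has not yet reached. It is natural to hope that such speculation saves rounds.

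This hope is most reasonable for stable matching, where one more proposal causes at most one more rejection. We call a rule $f$ with this property {\em conservative}. A conservative rule never amplifies an error, so a good guess of one iterate yields an equally good guess of the next.

In this paper, we show that speculation can be useless for polynomially many rounds, even for conservative rules. We assume that $f$ is given as an oracle and allow polynomially many queries in each round. We construct rules with $O(L^2\log L)$ processes and $O(L^{5/2}\log L)$ events on which the LLP algorithm ends in $L$ rounds and no randomized algorithm saves a single round. Moreover, after $r<L$ rounds, every algorithm is with high probability almost as far from the solution as the $r$-th iterate of the LLP algorithm.

We also apply the construction to matching students with schools. Deferred acceptance \cite{GS62} works whenever the schools have substitutable and consistent choice functions. Much of the further theory \cite{Alkan01,HM05,KM10} also assumes that a school accepts no fewer students when more apply, or even that it fills its quota whenever it can. We show that under all these assumptions, finding a stable matching of $N$ students requires $\Omega((N/\log N)^{2/5})$ rounds of polynomially many choice queries. If $\varepsilon N$ students may be deleted, and $\varepsilon$ is at least of order $(\log N/N)^{2/5}$, then truncated deferred acceptance is optimal up to a constant factor on lists of length two.

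We then turn to the two extensions studied in \cite{Garg22}. For conservative rules given as oracles, known precedence constraints raise the lower bound to $\Omega(N/\log N)$. For marriage problems with explicit lists the situation is different. There, the constrained stable, superstable and strongly stable problems all reduce to one batch of ordinary stable marriage problems followed by graph reachability.

Earlier work on parallel stable matching is mostly about explicit lists. Feder, Megiddo and Plotkin \cite{FMP00} find a stable matching in $\tilde O(\sqrt m)$ time for lists of total length $m$. The problem is complete for the comparator circuit class CC \cite{MS92,CFL14}, which is evidence of hardness but gives no unconditional bound. Cook, Filmus and L\^e \cite{CFL14} separate CC from NC relative to 1-Lipschitz oracles, without requiring these oracles to be monotone. The lower bounds of \cite{GNOR15} count total queries or communication, and those of \cite{KP09} rely on a restricted network. The query complexity of fixed points of general monotone maps is studied in \cite{CGL26} and the references there.

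Our argument uses hidden layers that are revealed one per round. This method goes back to Karp, Upfal and Wigderson \cite{KUW88} and Nemirovski \cite{Nem94}. The closest result we know is the $\tilde\Omega(N^{1/3})$ bound of Chakrabarty, Chen and Khanna \cite{CCK21} for matroid intersection and submodular minimization. There are two differences. First, our oracle returns a whole state, and must hide the later layers while remaining monotone and conservative. Second, we go past the exponent $1/3$. Hiding a random subset of a layer of $w$ events costs about $\sqrt w$ proposals per layer, which leads to that exponent. We reduce the cost to about $w^{1/3}$ by making uneven queries lose more in expectation than they can gain by chance. The wall function of Bubeck et al.\ \cite{BJLLS19} serves a similar purpose in convex optimization, although its construction is different.

We do not prove a matching upper bound for the exact problem over all conservative rules.

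\section{Background: Lattice-Linear Predicates and Query Rounds}
There are $n$ processes, and process $i$ has a chain of $T[i]$ events. Let $N=\sum_i T[i]$. A {\em state} is an integer vector $G$ with $0\le G\le T$. We identify it with the set of events $\{(i,z):1\le z\le G[i]\}$. We write $|G|$ for the number of these events, $\|\cdot\|$ for the $\ell_1$ norm, and $G\wedge H$ for the componentwise minimum.

\begin{definition}[Rule]
A {\em rule} is a monotone map $f$ from states to states. It has {\em fan-out} $c$ if adding one event to $G$ adds at most $c$ events to $f(G)$. A rule with fan-out one is {\em conservative}.
\end{definition}

The predicate $f(G)\le G$ is lattice-linear \cite{Garg20}, since no solution above $G$ can keep a component with $G[j]<f(G)[j]$. The LLP algorithm computes $G_0=0$ and $G_{t+1}=f(G_t)$. These states increase and stay below every solution. They therefore reach the least solution $G^*$ within $N$ rounds.

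As an example, let $G[j]$ be the number of proposals made by man $j$ in a stable marriage problem. Let $f(G)[j]$ be one more than the number of these proposals that are beaten by another proposal in $G$, capped at the length of his list. A new proposal increases the number of beaten proposals by at most one, so $f$ is conservative. Its iterates are the rounds of the Gale--Shapley algorithm.

\begin{lemma}\label{lem:basic}
If $f$ is conservative, then $\|f(G)-f(H)\|\le\|G-H\|$ for all $G,H$, and $\|f(G_r)-G_r\|\le N/(r+1)$ for all $r$.
\end{lemma}
\begin{proof}
For the first claim, move from $G$ to $H$ one event at a time. It follows that the numbers $\|G_{t+1}-G_t\|$ are nonincreasing. Their sum is at most $N$, which gives the second claim.
\end{proof}

\begin{definition}[Query algorithm]
An {\em $(r,Q)$-algorithm}, with $Q\ge1$, is a randomized algorithm that makes at most $Q$ queries in at most $r$ rounds. A query is any state $G$, and its answer is the whole state $f(G)$. The queries of a round may depend on all earlier answers. Computation between rounds is unrestricted.
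\end{definition}

The LLP algorithm makes one query per round. For an ordered set $S$, we let $\first_k(S)$ denote its first $k$ elements. This set is empty if $k\le0$ and equals $S$ if $k\ge|S|$.

\section{A Lower Bound for Conservative Predicates}\label{sec:main}
We divide the processes into $L$ layers of the same shape and write $G^\ell$ for the part of $G$ in layer $\ell$. Layer $\ell$ has a secret $\kappa^\ell$. The secrets are independent and identically distributed. A {\em layered rule} has the form
\[
f(G)^1=X_1,\qquad f(G)^{\ell+1}=g(G^\ell;\kappa^\ell,\kappa^{\ell+1}),
\]
where $X_1$ is determined by $\kappa^1$. We call $g$ the {\em gate}.

\begin{definition}[Hidden gate]
A gate is {\em $\eta$-hidden} if there is a function $g_0$, not depending on the secrets, such that $\Pr[g(x;\kappa,\kappa')\ne g_0(x)]\le\eta$ for every fixed state $x$ of a layer.
\end{definition}

\begin{lemma}\label{lem:hybrid}
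Let $H$ be the output of an $(r,Q)$-algorithm, with $r<L$, on a layered rule whose gate is $\eta$-hidden. There is a random variable $\tilde H$, determined by the coins of the algorithm and $\kappa^1,\dots,\kappa^r$, such that $\Pr[H\ne\tilde H]\le Q(L-1)\eta$.
\end{lemma}
\begin{proof}
Run the algorithm a second time with the same coins and the same limits on rounds and queries. In round $t$ of this run, answer correctly in layers $1,\dots,t$, and use $g_0$ for the later layers. Let $\tilde H$ be the output.

By induction, the answers in round $t$ depend only on the coins and $\kappa^1,\dots,\kappa^t$. The queries in round $t$ are therefore independent of $\kappa^t,\dots,\kappa^L$. Every gate replaced in round $t$ uses only these secrets. Hence each replacement changes an answer with probability at most $\eta$. There are at most $Q(L-1)$ replacements. If none changes an answer, the two runs coincide.
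\end{proof}

Our gates use the following operation. Let $E$ be an ordered set with a subset $Y$ of {\em marked} elements. For integers $a\le s$, let $\Pad_Y(a,s)$ be the largest set with at most $\max(s,0)$ elements that is the union of $\first_a(Y)$ and an initial segment of $E$.

\begin{lemma}\label{lem:pad}
(a) Each of $\Pad_Y(a,s+1)$ and $\Pad_Y(a+1,s+1)$ contains $\Pad_Y(a,s)$ and has at most one more element.\\
(b) If $\first_s(E)$ has at least $a$ marked elements, then $\Pad_Y(a,s)=\first_s(E)$.
\end{lemma}
\begin{proof}
As the initial segment grows, the union grows by at most one element at a time. So $\Pad_Y(a,s)$ has exactly $\min(\max(s,0),|E|)$ elements. Part (a) is trivial for $s<0$. For $s\ge0$, the segment used for $(a,s)$ is still allowed for $(a,s+1)$ and for $(a+1,s+1)$, which proves (a). In (b), the segment $\first_s(E)$ already contains $\first_a(Y)$.
\end{proof}

We now define the hard rule. Fix integers $L\ge2$ and $\lambda\ge1$, and put
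\[
K=\lceil\sqrt{12L}\,\rceil,\qquad \beta=8K^2\lambda,\qquad \delta=12K\lambda .
\]
Each layer has $\beta$ processes with $K$ events each. Thus $n=L\beta=\Theta(L^2\lambda)$ and $N=L\beta K=\Theta(L^{5/2}\lambda)$. Let $E$ be the set of events $(i,z)$ of a layer, ordered first by $z$ and then by $i$. An initial segment of $E$ is a state whose components differ by at most one.

A secret is a vector $\kappa$ of length $\beta$. It is a uniformly random arrangement of $\beta/2$ zeros and $\beta/(2K)$ copies of each of $1,\dots,K$. We regard $\kappa$ as a state and mark its events. The gate is
\[
g(x;\kappa,\kappa')=\Pad_{\kappa'}\bigl(|x\wedge\kappa|-\delta,\ |x|-\delta\bigr).
\]
Its value is a union of two states, and hence a state. Informally, the gate passes on the number of events and the number of marked events, with a loss of $\delta$ in each. Subject to that, it spreads its output evenly over the processes.

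\begin{algorithm}
\SetAlgoRefName{LLP-HiddenLayers}
$P_{\ell,j}$: process $j$ of layer $\ell$\\
{\bf input}: secrets $\kappa^1,\dots,\kappa^L$;\\
{\bf init}: $G^\ell[j]:=0$;\\
{\bf always}: $y=\kappa^1$ if $\ell=1$, else $y=g(G^{\ell-1};\kappa^{\ell-1},\kappa^\ell)$;\\
{\bf ensure}: $G^\ell[j]\ge y[j]$
\caption{The hard predicate}
\end{algorithm}

Let $b_\ell=\beta(K+1)/4-(\ell-1)\delta$ and $X_\ell=\first_{b_\ell}(\kappa^\ell)$. Since $|\kappa^1|=b_1$, we have $X_1=\kappa^1$. From $b_1\ge2K^3\lambda$ and $\delta L\le K^3\lambda$ we get
\begin{equation}\label{eq:b}
b_\ell\ \ge\ K^3\lambda=\frac{N}{8L}\ \ge\ \delta L\qquad(1\le\ell\le L).
\end{equation}

\begin{lemma}\label{lem:run}
The rule is conservative, and $G_t=(X_1,\dots,X_t,0,\dots,0)$ for $t\le L$. Its only fixed point is $G^*=G_L$.
\end{lemma}
\begin{proof}
Adding an event to $x$ raises $|x|$ by one and $|x\wedge\kappa|$ by zero or one. By Lemma \ref{lem:pad}(a), the rule is monotone and conservative. The gate maps $0$ to $0$, and it maps $X_\ell$ to $\Pad_{\kappa^{\ell+1}}(b_{\ell+1},b_{\ell+1})=X_{\ell+1}$. The other claims follow by induction on the layers.
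\end{proof}

The next task is to show that the gate is hidden. Suppose that the components of $x$ have total squared deviation $V$ from their mean. Then $|x\wedge\kappa|$ fluctuates by about $\sqrt V$, which can be much larger than $\delta$. However, we will see that its expectation drops by $V/(4K)$, and $\sqrt V-V/(4K)\le K$ for every $V$.

We use two standard facts. First, the components of a uniformly random arrangement $\kappa$ of a fixed sequence are negatively associated \cite{JP83}. In particular, $\Ex\prod_i\phi_i(\kappa[i])\le\prod_i\Ex\phi_i(\kappa[i])$ for nonnegative functions $\phi_i$ that are all nondecreasing or all nonincreasing. Second, if a random variable $D$ lies in an interval of length $d$, then $\Ex e^{\theta(D-\Ex D)}\le e^{\theta^2d^2/8}$ for all real $\theta$ \cite{Hoe63}. Define
\[
\psi(z)=\frac{z(2K+1-z)}{4K}.
\]

\begin{lemma}\label{lem:tail}
Let $x$ be a fixed state of a layer, and let $\mu=|x|/\beta$.\\
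(a) $\Pr[\,|x\wedge\kappa|>\beta\psi(\mu)+K\lambda\,]\le e^{-\lambda}$.\\
(b) If $x$ is an initial segment of $E$, then\\ $\Pr[\,|x\wedge\kappa|<\beta\psi(\mu)-2K\lambda\,]\le e^{-\lambda}$.
\end{lemma}
\begin{proof}
Let $A=|x\wedge\kappa|$ and $V=\sum_i(x[i]-\mu)^2$. For an integer $0\le z\le K$,
\[
\Ex\min(z,\kappa[i])=\sum_{t=1}^{z}\frac{K-t+1}{2K}=\psi(z).
\]
Since $\psi$ is quadratic,
\begin{equation}\label{eq:mean}
\Ex A=\beta\psi(\mu)-\frac{V}{4K}.
\end{equation}

Put $D_i=\min(x[i],\kappa[i])-\min(\mu,\kappa[i])$. The sum $\sum_i\min(\mu,\kappa[i])$ is the same for every arrangement, so $A-\Ex A=\sum_i(D_i-\Ex D_i)$. The variable $D_i$ lies in an interval of length $|x[i]-\mu|$. As a function of $\kappa[i]$, it is nondecreasing if $x[i]\ge\mu$ and nonincreasing otherwise.

Split $A-\Ex A=Z_++Z_-$ and $V=V_++V_-$ according to these two cases. The two facts give $\Ex e^{2\theta Z_\pm}\le e^{\theta^2V_\pm/2}$ for every real $\theta$. By the Cauchy--Schwarz inequality,
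\begin{equation}\label{eq:mgf}
\Ex e^{\theta(A-\Ex A)}\le e^{\theta^2V/4}.
\end{equation}

For $\theta=1/K$, equations (\ref{eq:mean}) and (\ref{eq:mgf}) give $\Ex e^{(A-\beta\psi(\mu))/K}\le1$. Markov's inequality proves (a).

For an initial segment, $V\le\beta/4=2K^2\lambda$. Taking $\theta=-1/K$ gives
\[
\Ex e^{(\beta\psi(\mu)-A)/K}\le e^{V/(2K^2)}\le e^{\lambda}.
\]
Markov's inequality now proves (b).
\end{proof}

\begin{lemma}\label{lem:hidden}
The gate is $2e^{-\lambda}$-hidden, with $g_0(x)=\first_{|x|-\delta}(E)$.
\end{lemma}
\begin{proof}
If $|x|\le\delta$, both outputs are empty. Otherwise let $\mu=|x|/\beta$ and $u=g_0(x)$. We have $\psi'\le3/4$ on $[0,K]$, so
\[
\beta\psi(|u|/\beta)\ge\beta\psi(\mu)-3\delta/4=\beta\psi(\mu)-9K\lambda .
\]
Apply Lemma \ref{lem:tail}(b) to $u$ and $\kappa'$, and Lemma \ref{lem:tail}(a) to $x$ and $\kappa$. With probability at least $1-2e^{-\lambda}$,
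\[
|u\wedge\kappa'|\ \ge\ \beta\psi(\mu)-11K\lambda\ \ge\ |x\wedge\kappa|-\delta .
\]
In that case $g(x;\kappa,\kappa')=u$ by Lemma \ref{lem:pad}(b).
\end{proof}

\begin{theorem}\label{thm:main}
For all integers $L\ge2$ and $\lambda\ge1$, there is a distribution on conservative rules with $n=\Theta(L^2\lambda)$ processes and $N=\Theta(L^{5/2}\lambda)$ events such that $G_L=G^*$ and the following holds. Let $H$ be the output of any $(r,Q)$-algorithm with $r<L$. With probability at least $1-3QLe^{-\lambda}$,
\begin{align*}
\|H-G^*\|&\ \ge\ \Bigl(1-\frac1L\Bigr)\|G_r-G^*\|\ \ge\ \frac{(L-r)N}{16L},\\
\|f(H)-H\|&\ \ge\ \frac{N}{16L}.
\end{align*}
\end{theorem}
\begin{proof}
Take $\tilde H$ from Lemma \ref{lem:hybrid}. For $\ell>r$, the state $x=\tilde H^\ell$ is independent of $\kappa^\ell$. We have $X_\ell\le\kappa^\ell$ and $\psi(\mu)\le\mu/2+1/(16K)$. So Lemma \ref{lem:tail}(a) gives, with probability at least $1-e^{-\lambda}$,
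\[
|x\wedge X_\ell|\le\frac{|x|}{2}+\frac{3K\lambda}{2}.
\]
Then $\|x-X_\ell\|=|x|+b_\ell-2|x\wedge X_\ell|\ge b_\ell-\delta$. Combine this with (\ref{eq:b}) and Lemmas \ref{lem:hybrid} and \ref{lem:hidden}. Except with probability $(2Q(L-1)+L)e^{-\lambda}\le3QLe^{-\lambda}$, we get
\begin{equation}\label{eq:layer}
\|H^\ell-X_\ell\|\ \ge\ \Bigl(1-\frac1L\Bigr)b_\ell\ \ge\ \frac{N}{16L}\quad\mbox{for all }\ell>r .
\end{equation}
Summing over $\ell>r$ proves the first line, since $\|G_r-G^*\|=\sum_{\ell>r}b_\ell$.

The gate does not increase distances, and it maps $X_\ell$ to $X_{\ell+1}$. Hence
\[
\|H^{\ell+1}-X_{\ell+1}\|\le\|H^{\ell+1}-f(H)^{\ell+1}\|+\|H^\ell-X_\ell\|.
\]
As $f(H)^1=X_1$, these inequalities give $\|H^L-X_L\|\le\|f(H)-H\|$. The second line now follows from (\ref{eq:layer}).
\end{proof}

Thus, to save even one round with probability $1/2$, an algorithm needs at least $e^\lambda/(6L)$ queries, where $\lambda=\Theta(N/L^{5/2})$.

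\begin{corollary}\label{cor:main}
Fix $c\ge1$, and consider algorithms for conservative rules that succeed with probability at least $1/2$.\\
(a) With at most $N^c$ queries, finding $G^*$ requires $\Omega((N/\log N)^{2/5})$ rounds.\\
(b) With at most $n^c$ queries, it requires $\Omega(\sqrt{n/\log n})$ rounds, even if each process has $O(n^{1/4})$ events.\\
(c) There is a constant $C$, depending on $c$, such that the following holds for $C(\log N/N)^{2/5}\le\varepsilon\le1/100$. With at most $N^c$ queries, finding $H$ with $\|f(H)-H\|\le\varepsilon N$ takes $\Theta(1/\varepsilon)$ rounds.
\end{corollary}
\begin{proof}
For (a), take $\lambda=\lceil(c+2)\ln N\rceil$ and the largest $L$ for which the construction has at most $N$ events. Add idle processes to reach size $N$. An algorithm with fewer than $L$ rounds succeeds with probability at most $3/N$. Part (b) is the same with $n$ in place of $N$.

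For (c), the upper bound is Lemma \ref{lem:basic}. For the lower bound, take $L=\lfloor1/(40\varepsilon)\rfloor$ and $\lambda=\lfloor N/(8LK^3)\rfloor$. If $C$ is large, then $\lambda\ge(c+2)\ln N$. The construction has between $N/2$ and $N$ events, and $N/(32L)>\varepsilon N$.
\end{proof}

\section{A Lower Bound with External Constraints}\label{sec:constraints}
The constrained problem of \cite{Garg22} comes with a precedence relation $\to_p$ on events. A state is {\em consistent} if it contains $e$ whenever it contains $e'$ and $e\to_p e'$. The goal is the least consistent state with $f(G)\le G$. We show that a very simple relation, known to the algorithm, makes this problem almost completely sequential. The reason is that constraints can restore the events lost at a gate.

Let $p=32\lambda$. Every process now has one event. A layer has $2p$ {\em main} events, ordered and grouped into $p$ consecutive pairs. Each main event $e$ has a {\em twin} $\bar e$, with $\bar e\to_p e$. The secret of a layer marks one main event from each pair, uniformly and independently, together with its twin. Let $X_\ell$ now denote the $2p$ marked events of layer $\ell$.

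In layer 1 the rule returns $X_1$. If a state $x$ of a layer has $a(x)$ marked events, the gate returns
\[
g(x)=\Pad_Y\bigl(a(x)-p,\ |x|-p\bigr).
\]
Here $\Pad$ is taken in the ordered set of main events of the next layer, and $Y$ consists of the $p$ marked ones. Let $\bar g(x)$ be $g(x)$ together with the twins of its events. Let $f$ and $\bar f$ be the layered rules with gates $g$ and $\bar g$.

\begin{theorem}\label{thm:constraints}
The rule $f$ is conservative and has $N=128\lambda L$ events. An $(L-1,Q)$-algorithm finds its least consistent solution with probability at most $QLe^{-\lambda}$. The same bound holds for the least solution of $\bar f$, which has fan-out two and no constraints. Hence both problems require $\Omega(N/\log N)$ rounds with polynomially many queries.
\end{theorem}
\begin{proof}
The fan-outs follow from Lemma \ref{lem:pad}(a). We have $g(X_\ell)=\Pad_Y(p,p)=Y$, so $\bar g(X_\ell)=X_{\ell+1}$. Therefore $(X_1,\dots,X_L)$ is the answer to both problems.

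Fix $x$, and let $u$ consist of the first $|x|-p$ main events of the next layer. The set $u$ has at least $\min(p,(|x|-p-1)/2)$ marked events. We always have $a(x)-p\le p$. By Lemma \ref{lem:pad}(b), $g(x)=u$ unless
\[
a(x)-|x|/2>(p-1)/2\ge p/4 .
\]
The left side is a sum of $p$ independent variables with mean zero and values in $[-1,1]$, one for each pair. By Hoeffding's inequality, this event has probability at most $e^{-p/32}=e^{-\lambda}$. So both gates are $e^{-\lambda}$-hidden.

The output $\tilde H$ of Lemma \ref{lem:hybrid} is independent of $X_L$. It is correct with probability at most $2^{-p}\le e^{-\lambda}$, which proves the stated bound. For the last claim, take $\lambda=\Theta(\log N)$.
\end{proof}

The LLP algorithm solves both problems in at most $N$ rounds, so the bound is tight up to the logarithm.

\section{Stable Matching with Choice Functions}
We now transfer these bounds to matching markets. Each student has a strict list of acceptable schools. School $h$ selects $C_h(S)\subseteq S$ from any set $S$ of students who list it, and rejects $R_h(S)=S\setminus C_h(S)$. A query asks for one value $C_h(S)$.

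\begin{definition}[Choice functions]
A choice function is {\em substitutable} if $R_h$ is monotone. It is {\em consistent} if $C_h(S)\subseteq S'\subseteq S$ implies $C_h(S')=C_h(S)$. It is {\em quota-filling} if $|C_h(S)|=\min(|S|,q_h)$ for a fixed quota $q_h$.
\end{definition}

A substitutable and quota-filling function is consistent. A matching $M$ assigns each student to at most one school on her list. It is {\em stable} if $C_h(M(h))=M(h)$ for all $h$, and no student $s$ who prefers $h$ to her assignment belongs to $C_h(M(h)\cup\{s\})$. For substitutable and consistent functions, deferred acceptance finds a stable matching. After each of its rounds, every school holds its choice from all students who have applied to it so far. We also need the following standard observation.

\begin{lemma}\label{lem:demand}
Suppose that the choice functions are substitutable and consistent, and that $M$ is stable. Let $D_h$ be the set of students who are assigned to $h$ or prefer $h$ to their assignment. Then $C_h(D_h)=M(h)$.
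\end{lemma}
\begin{proof}
Each $s\in D_h\setminus M(h)$ is rejected from $M(h)\cup\{s\}$, and hence from $D_h$. So $C_h(D_h)\subseteq M(h)\subseteq D_h$, and consistency applies.
\end{proof}

We create one student for each event of the rule in Section \ref{sec:main}. Let $E_\ell$ be the students of layer $\ell$, and let $w=|E_\ell|$. There are schools $h_1,\dots,h_{L+1}$. Every student in $E_\ell$ lists $h_\ell$ first and $h_{\ell+1}$ second. School $h_{L+1}$ has quota $w$ and accepts everyone.

For $2\le\ell\le L$ and $S\subseteq E_{\ell-1}$, let $x_S[i]$ be the number of students of process $i$ in $S$. Put $P_\ell(S)=g(x_S;\kappa^{\ell-1},\kappa^\ell)\subseteq E_\ell$ and $q_\ell=w+\delta$. For $\ell=1$, put $E_0=\emptyset$, $P_1(\emptyset)=X_1$ and $q_1=w-b_1$. Given applicants $S\subseteq E_{\ell-1}$ and $I\subseteq E_\ell$, school $h_\ell$ rejects
\[
R_{h_\ell}(S\cup I)=\first_{|S|+|I|-q_\ell}\bigl(P_\ell(S)\cap I\bigr).
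\]

\begin{lemma}\label{lem:school}
These choice functions are substitutable and quota-filling, and $R_{h_\ell}(S\cup E_\ell)=P_\ell(S)$.
\end{lemma}
\begin{proof}
We have $|P_\ell(S)|=\max(0,|S|+w-q_\ell)$, which gives the last claim. It also gives $|P_\ell(S)\cap I|\ge|S|+|I|-q_\ell$. So the school rejects exactly the excess over its quota.

Now add one applicant. By Lemma \ref{lem:pad}(a), the set $P_\ell(S)\cap I$ loses no element and gains at most one. The position of each student in this set therefore grows by at most one. The number $|S|+|I|-q_\ell$ grows by exactly one. Hence every rejected student remains rejected.
\end{proof}

An {\em $\varepsilon$-stable matching} is a set $\Delta$ of at most $\varepsilon N$ students, together with a stable matching of the market from which $\Delta$ is deleted.

\begin{theorem}\label{thm:market}
Consider markets with $N$ students who list at most two schools each. Consider algorithms that make at most $N^c$ choice queries, for a fixed $c\ge2$, and succeed with probability at least $1/2$.\\
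(a) For substitutable and quota-filling choice functions, finding a stable matching requires $\Omega((N/\log N)^{2/5})$ rounds, even if it is unique.\\
(b) For the same class, and $\varepsilon$ as in Corollary \ref{cor:main}(c), finding an $\varepsilon$-stable matching takes $\Theta(1/\varepsilon)$ rounds.\\
(c) For substitutable and consistent choice functions, finding a stable matching requires $\Omega(N/\log N)$ rounds. This holds even if it is unique and each new applicant causes at most two new rejections.
\end{theorem}
\begin{proof}
In the market above, a choice query can be answered with one query to $f$. Suppose that $M$ is stable after $\Delta$ is deleted. Let $Y_\ell$ be the students of $E_\ell\setminus\Delta$ who are not assigned to $h_\ell$, and let $Y_0=\emptyset$. Lemma \ref{lem:demand} gives
\[
Y_\ell=R_{h_\ell}\bigl(Y_{\ell-1}\cup(E_\ell\setminus\Delta)\bigr).
\]
It also shows that $Y_\ell$ is assigned to $h_{\ell+1}$. If $\Delta$ is empty, Lemma \ref{lem:school} gives $Y_\ell=X_\ell$ for all $\ell$, so the stable matching is unique.

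For general $\Delta$, substitutability gives $Y_\ell\subseteq X_\ell$ by induction. Removing an applicant removes at most one rejection, so $|X_\ell\setminus Y_\ell|\le|\Delta\cap(E_1\cup\dots\cup E_\ell)|$. Hence $M$ determines a state $H^L=x_{Y_L}$ with $\|H^L-X_L\|\le|\Delta|$. By (\ref{eq:layer}), an algorithm with $Q$ queries and fewer than $L$ rounds finds such a pair with $|\Delta|<w/16$ with probability at most $3QLe^{-\lambda}$. The parameters of Corollary \ref{cor:main} now give (a) and the lower bound in (b). To pad the market, add students who list only a new school that accepts everyone.

For the upper bound in (b), run deferred acceptance for $\lceil2/\varepsilon\rceil$ rounds. Each application causes at most one rejection, so the number of rejections per round is nonincreasing. There are at most $2N$ rejections in all, so at most $\varepsilon N$ students are rejected in the last round. Delete them. Every other student has been rejected by all schools that she prefers to her assignment. By consistency, the tentative matching is stable.

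For (c), use the layers of Section \ref{sec:constraints}. Let $h_1$ reject $X_1\cap I$, and let $h_\ell$ reject $\bar g(S)\cap I$ for $2\le\ell\le L$. These rejection sets are monotone and grow by at most two per applicant. The functions are consistent because deleting rejected students does not change $S$. As before, Lemma \ref{lem:demand} forces $Y_\ell=X_\ell$ in every stable matching. Theorem \ref{thm:constraints} completes the proof.
\end{proof}

In the market of part (a), deferred acceptance rejects $X_\ell$ in round $\ell$ and nobody after round $L$. So it determines the stable matching in the least possible number of rounds.

\section{Constraints and Ties with Explicit Lists}
We finally consider the marriage problems of \cite{Garg22}, where the lists are explicit. We allow incomplete lists and treat acceptable pairs as edges. Everyone prefers any of their edges to being single, and being single has the rank after the last one on the list. A precedence constraint is an implication ``man $i$ has rank at least $k$ $\Ra$ man $j$ has rank at least $k'$.''

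With ties, a matching is {\em superstable} if no edge outside it is weakly preferred by both endpoints. It is {\em strongly stable} if no edge outside it is weakly preferred by both endpoints and strictly preferred by at least one \cite{Irv94}.

We begin with strict lists and allow parallel edges. We use the following facts \cite{GI89}. The stable matchings form a lattice, with the man-optimal one at the bottom. Their join gives each man the worse, and each woman the better, of the two edges. All stable matchings match the same people. Parallel edges can be removed by a constant-size gadget that preserves the stable assignments of the original people \cite{CF05}.

An {\em atom} is a statement ``man $i$ has rank at least $k$'' or ``woman $v$ is matched with rank at most $k$.'' A join of stable matchings satisfies an atom exactly when one of them does. The next lemma is a parallel version of a known idea, found in Feder's 2-SAT description of stable matchings \cite{Fed92} and in computation slicing \cite{GM01}.

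\begin{lemma}\label{lem:atoms}
Given a list of implications between atoms, one can find the least stable matching that satisfies them, or decide that there is none, by one batch of man-optimal stable marriage computations followed by graph reachability.
\end{lemma}
\begin{proof}
For each atom $A$ we compute the least stable matching $J(A)$ that satisfies it. For a woman's atom, delete her edges of rank greater than $k$ and call her {\em affected}. For a man's atom, take each of his edges $e$ of rank less than $k$. Call the woman of $e$ affected, and delete $e$ and every edge that she ranks below $e$. (If $k$ exceeds his rank when single, the atom is simply false.)

A matching is stable and satisfies $A$ exactly when it is stable in the reduced instance and matches every affected woman. All stable matchings of the reduced instance match the same people. So either its man-optimal matching is $J(A)$, or no stable matching satisfies $A$.

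Form a graph on the atoms. It has an arc for each given implication, and an arc from $A$ to every atom satisfied by $J(A)$. Let $U$ be the set reachable from ``man 1 has rank at least 1.'' Every feasible matching satisfies all atoms in $U$. If one of them is unsatisfiable, there is no solution. Otherwise, the join of $J(A)$ over $A\in U$ satisfies exactly the atoms in $U$. It is therefore the least feasible matching.
\end{proof}

Theorem \ref{thm:constraints} does not conflict with this lemma, because the solutions of a general inequality $f(G)\le G$ need not be closed under join.

We next express superstability by implications, in the spirit of \cite{FIM07}.

\begin{lemma}\label{lem:super}
Break all ties arbitrarily. The superstable matchings are exactly the stable matchings of the strict instance that satisfy at most two implications per edge. These implications can be read from the matchings $J(A)$.
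\end{lemma}
\begin{proof}
Every superstable matching is stable in the strict instance. Let $e=(i,v)$ have rank $k$ in the strict list of $i$. Let $A$ say that $i$ weakly prefers $e$ to his assignment, and let $B$ say that $v$ strictly prefers her assignment to $e$, both in the original lists. These are atoms of the strict instance. Superstability requires that $A$ imply $B$ or $e\in M$.

If $e$ is in no stable matching, this requirement is $A\Ra B$. Otherwise, suppose that $i$ has rank less than $k$ in a stable matching $M$. The join of $M$ with a stable matching containing $e$ contains $e$. So $v$ prefers $e$ to $M$ in the strict instance, and $B$ is false. The requirement is then the pair ``$A\Ra i$ has rank at least $k$'' and ``$i$ has rank at least $k+1\Ra B$.'' Finally, $e$ is in some stable matching exactly when it is in the least one in which $i$ has rank at least $k$.
\end{proof}

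For strong stability, let $n$ be the number of men, and replace each edge $e$ by copies $e^0,\dots,e^{n+1}$. A man orders copies by his original rank and then by increasing superscript. A woman orders them by her original rank and then by decreasing superscript. Remaining ties are broken arbitrarily. Call $e^0$ and $e^{n+1}$ {\em extreme}. Copies with opposed preferences have been used as salaries \cite{CK81} and for approximating weakly stable matchings \cite{Yok21}, and the level argument below resembles that of \cite{Kav14}.

\begin{lemma}\label{lem:strong}
Every stable matching of the expanded instance without extreme copies projects to a strongly stable matching. Conversely, for every strongly stable matching there is such a stable matching in which everyone has the same original rank.
\end{lemma}
\begin{proof}
Suppose that $e$ blocks the projection. If its man strictly prefers $e$, then $e^{n+1}$ blocks in the expanded instance. If its woman strictly prefers $e$, then $e^0$ does.

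Conversely, let $M$ be strongly stable. Let $F$ consist of the edges whose endpoints are both matched in $M$ and both indifferent between the edge and $M$. Then $M\subseteq F$, and every edge outside $F$ has an endpoint who strictly prefers $M$. Let $M'$ be a stable matching among the copies $e^1,\dots,e^n$ with $e\in F$.

We claim that $M'$ matches everyone matched by $M$. Otherwise $F$ contains an augmenting path $i_0,v_1,i_1,\dots,v_k,i_k,v_{k+1}$, where man $i_0$ and woman $v_{k+1}$ are single in $M'$. Here $k\le n-1$, and $k\ge1$ by stability. Let $s_j$ be the superscript of the copy that matches $v_j$ with $i_j$.

Copy $n$ of $(i_0,v_1)$ does not block, so $s_1=n$. We have $s_{j+1}\ge s_j-1$, since otherwise copy $s_j-1$ of $(i_j,v_{j+1})$ blocks. Hence $s_k\ge2$. Then copy 1 of $(i_k,v_{k+1})$ blocks, a contradiction.

Thus everyone has the same original rank in $M'$ as in $M$, and no copy of an edge outside $F$ blocks $M'$. For $e\in F$, the woman prefers $M'$ to $e^0$ and the man prefers $M'$ to $e^{n+1}$. So $M'$ is stable in the whole expanded instance.
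\end{proof}

Man-optimal stable marriage is complete for CC. Moreover, CC contains NL and is closed under AC$^0$ Turing reductions, and its function class is closed under composition \cite{MS92,CFL14}.

\begin{theorem}\label{thm:cc}
Given explicit lists and precedence constraints, each of the following is CC-complete under AC$^0$ Turing reductions: deciding whether the constraints are satisfied by (a) a stable matching, for strict lists, (b) a superstable matching, and (c) a strongly stable matching.
\end{theorem}
\begin{proof}
An edge of rank $k$ for man $i$ is excluded by the implication ``$i$ has rank at least $k\Ra i$ has rank at least $k+1$.'' Both tie-breaking and copying preserve the order of the original ranks, so the given constraints remain implications between atoms. Lemmas \ref{lem:atoms}, \ref{lem:super} and \ref{lem:strong} therefore place all three problems in CC.

For strict lists the three problems coincide. We can require that man $i$ have rank at most $k$ by letting ``$i$ has rank at least $k+1$'' imply a false atom. This is feasible exactly when his man-optimal rank is at most $k$. Two such questions decide whether a given pair is in the man-optimal matching.
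\end{proof}

\section{Conclusions and Future Work}
We have constructed conservative predicates on which, in the oracle model, polynomially many parallel queries do not save even one of the $\Theta((N/\log N)^{2/5})$ rounds of the LLP algorithm. The same is true of deferred acceptance with substitutable and quota-filling choice functions. With precedence constraints or fan-out two, almost $N$ rounds are necessary. For explicit marriage instances, precedence constraints and ties leave the problem in the same class as ordinary stable marriage.

We have not determined whether the exponent $2/5$ in the number of events, or $1/2$ in the number of processes, is the best possible. Our lower bounds also depend on the form of the queries. Each school in our markets could describe its whole choice function in a polynomial number of bits. It would be interesting to know how many rounds are needed when schools may send arbitrary messages of polynomial length.

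\end{document}
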